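# Popularity and the existence of equilibria in location games

Claude

*Autonomous unpublished manuscript*

**Abstract.** When consumers are not uniformly distributed, the Hotelling-Downs game may have no pure equilibrium for any number of firms above two. We show that an arbitrarily weak taste for popular products removes this failure in large markets, provided firms are pessimistic about the market reaction to a deviation. On every network, for every continuous and strictly positive density $f$ and every weight $a>0$ on market share, an exact pure equilibrium exists for all sufficiently large numbers of firms. For Lipschitz densities and small $a$, a number of order $1/a$ suffices, and this order cannot be improved in general. If the popularity of a firm with share $s$ is $as^\gamma$, the same existence statement holds on all convex bodies of $\mathbb R^d$ exactly when $\gamma\le1$ for $d=1$, and exactly when $\gamma<1/d$ for $d\ge2$. On the interval, with linear popularity, the price of anarchy tends to $1$ as the number of firms grows if and only if $a\max f\le\frac14$.

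## 1 Introduction

People tend to buy what others buy and to vote for candidates whom others support. Fournier and Schröder (2024) added this tendency to the Hotelling-Downs duopoly on a uniform interval, and found that it can sustain differentiated locations. The present paper shows that it also bears on an older difficulty. With more than two competitors, the pure equilibria of the classical model are fragile: giving the density an arbitrarily small constant slope destroys all of them. We ask when popularity brings equilibria back.

*First motivating example:* Shops sell a good at a regulated price along the streets of a city, whose center is more densely populated than its suburbs. A shop gains by drifting towards the denser side of its neighborhood, and this drift can prevent any configuration from being stable. If customers also like busy shops, a move carries a risk. The customers of two rivals located side by side may gather at one of them, and so make it a stronger competitor.

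*Second motivating example:* Many parties compete in a proportional election, and voters are drawn to parties that do well in the polls. Opinions are not uniformly distributed and may concern several issues. How strong must the bandwagon effect be for a stable set of platforms to exist, and how does the answer depend on the number of issues?

**Our model.** Each of $n$ firms selects a point of a network or of a convex body. A consumer bears the distance to the firm she selects and receives a bonus $as^\gamma$, where $s$ is the market share of that firm. The case $\gamma=1$ is the utility of Fournier and Schröder. Given the locations, several market equilibria may exist. Firms are pessimistic in the sense of these authors: they evaluate a deviation at the market equilibrium that is worst for them.

**Our results.** The main result, Theorem 3.2, concerns linear popularity. For every network, every continuous and strictly positive density and every $a>0$, an exact pure equilibrium exists for all large $n$. For a Lipschitz density and small $a$, it is enough that $n\ge C/a$. Examples show that the order $1/a$ is optimal and that the positivity of the density cannot be dropped.

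Theorem 3.3 determines how far this phenomenon extends. Existence for all convex bodies of $\mathbb R^d$, all such densities, all $a>0$ and all large $n$ holds if $\gamma<1/d$ and fails if $\gamma>1/d$. At the critical exponent $\gamma=1/d$, it holds in dimension one and in no other dimension. Linear popularity on a line is therefore exactly the borderline case. Our counterexamples for $d\ge2$ are narrow cones, and we do not settle the question for other given bodies, such as the disc.

Finally, we consider welfare on the interval with linear popularity. As the number of firms grows, all equilibria become efficient if and only if $a\max f\le\frac14$. When $\frac14<a\max f<\frac27$, even the best equilibrium remains inefficient, because a planner would create a large firm and competition allows none.

**Related literature.**

Without popularity, Eaton and Lipsey (1975) showed that the uniform interval has a pure equilibrium for every $n\neq3$, and that this depends heavily on uniformity. Osborne (1993) proved generic non-existence in a related electoral model, and Shaked (1975) proved non-existence for three firms in the plane. Two existence theorems are closest to ours. Fournier and Scarsini (2019), building on Pálvölgyi (2011), obtain exact equilibria on networks for large $n$ when consumers are *uniform*. Fournier (2019) obtains *approximate* equilibria for positive Lipschitz densities, and shows that a density proportional to $1+\epsilon t$ on $[0,1]$ has no exact equilibrium for any $n\ge3$. Theorem 3.2 gives exactness and general densities together. From these papers we borrow the use of paired firms, the placement of one firm per incident edge at a vertex, and the removal of a firm from a pair to adjust the total. Our non-existence proof is a quantitative version of the argument of Fournier (2019).

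Other changes to the model are known to give existence. They include sufficiently heterogeneous tastes (de Palma et al., 1985) and a finite set of locations with many firms (Núñez and Scarsini, 2016; Frongillo et al., 2026). On the uniform interval, Anshelevich et al. (2026) obtain existence when consumers prefer locations that host many firms. In our setting the change to the classical utility can be arbitrarily small.

For negative consumption externalities, see Kohlberg (1983), Peters et al. (2018) and Feldotto et al. (2019). For conformity in a price duopoly, see Grilo et al. (2001). The observation that a firm moving close to a popular rival may lose all its customers is due to Fournier and Schröder (2024). Coordination against a deviator also supports the equilibria of Feddersen et al. (1990), where voters are strategic. We construct market equilibria with the potential of Beckmann et al. (1956).

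## 2 The model

The space of characteristics $X$ is a network or a convex body. A *network* is a finite connected graph whose edges are intervals of positive length, with the shortest-path distance. All points of the edges belong to $X$. A *convex body* is a compact convex subset of $\mathbb R^d$ with nonempty interior, with the Euclidean distance. In both cases $|v-x|$ denotes the distance and $B(v,r)$ the closed ball in $X$.

Consumers are distributed according to a probability measure $\mu$ with density $f$. We call $f$ **regular** if it is continuous and strictly positive on $X$. Firms $1,\dots,n$ select locations $x=(x_1,\dots,x_n)\in X^n$. The utility of consumer $v$ at firm $i$ is
$$u_v^i=\theta+g(s_i)-|v-x_i|,\qquad g(s)=as^\gamma,$$
where $a,\gamma>0$, $\theta\ge1$, and $s_i$ is the market share of firm $i$. Every consumer buys one unit, and the payoff of firm $i$ is $s_i$.

**Definition 2.1 (Market equilibrium).** An *allocation* is a family of measurable functions $\sigma_i:X\to[0,1]$ with sum $1$. Its shares are $s_i=\int\sigma_i\,d\mu$. These shares form a *market equilibrium* for $x$ if, for almost every $v$, $\sigma_i(v)>0$ implies $u_v^i=\max_ju_v^j$.

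**Example.** Let $X=[0,1]$, $f=1$, $g(s)=s/3$ and $x=(\frac14,\frac14,\frac34,\frac34)$. Equal shares form a market equilibrium. So does $(\frac59,0,\frac29,\frac29)$, where consumer $\frac59$ obtains $\theta-\frac{13}{108}$ on either side. In the second equilibrium the customers on the left have united at one firm, and the left location attracts more consumers than before.

**Definition 2.2 (Nash equilibrium with pessimistic firms).** A pair $(x,s)$ is a *Nash equilibrium (NE)* if $s$ is a market equilibrium for $x$ and, for every firm $i$ and every $y\ne x_i$, some market equilibrium $s'$ for $(y,x_{-i})$ satisfies $s_i'\le s_i$.

These are the outcomes of the subgame perfect equilibria, with pure locations, of the game in which firms move first and consumers second. As in Fournier and Schröder (2024), no stability requirement is imposed on market equilibria.

## 3 Existence of Nash equilibria

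### 3.1 Construction of market equilibria

We will obtain market equilibria with prescribed properties by temporarily changing the way popularity is computed. An *auxiliary market* has finitely many sellers at points $z_j$. Each seller has a continuous *rule* $g_j\geq 0$, which turns its clientele $S_j$ into a *height* $h_j=g_j(S_j)$. An allocation is an equilibrium of this market if almost every consumer buys only from sellers that maximize $h_j-|v-z_j|$.

**Proposition 3.1.** *The potential*
$$\Phi(\sigma)=\sum_j\int_0^{S_j}g_j(t)\,dt-\sum_j\int|v-z_j|\,\sigma_j(v)\,d\mu(v)$$
*has a maximizer, and every maximizer is an equilibrium of the auxiliary market. In particular, market equilibria exist.*

*Proof.* The allocations form a convex and weakly compact set in $L^2$, on which $\Phi$ is weakly continuous. At a maximizer $\sigma$, the derivative towards any allocation $\sigma'$ is
$$\sum_j\int\big(h_j-|v-z_j|\big)(\sigma'_j-\sigma_j)\,d\mu\le0.$$
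Take for $\sigma'$ an allocation that sends every consumer to a best seller. ∎

### 3.2 Linear popularity on networks

**Theorem 3.2.** *Let $X$ be a network, $f$ a regular density and $g(s)=as$. For every $a>0$ there is $N$ such that, for every $n\ge N$, the game has an NE in which no share exceeds $4/n$.*

*If $f$ is Lipschitz and $a\max f\le\frac25$, one can take $N=C/a$, where $C$ depends only on $X$ and $f$.*

The intuition for small $a$ is the following. Place the firms in pairs, each firm serving about $1/n$ of the market. Without popularity, a firm that moves between two pairs again obtains about $1/n$, and a small variation of the density can make the move profitable. With popularity, the customers of each neighboring pair can unite at one firm. The two united firms have about $3/n$ customers together, so on average they are more popular than the deviator. This costs the deviator a fraction of about $af/2$ of its share, while the relative gain from the variation of the density vanishes as $n$ grows.

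Three points require care. A change in one share propagates through the whole network. Where $af$ is large, this propagation is amplified, so we replace pairs by larger groups. Finally, parity may force one firm to stand alone, which weakens its neighbors.

*Proof.*

**Step 1: light and heavy edges.** Let $A(v)=af(v)$ and $A_*=\min A$. If $A_*\ge0.401$, call every edge *heavy*. Otherwise, add finitely many vertices of degree two so that on each edge either $A\le0.402$ throughout or $A\ge0.401$ throughout. Call the edges of the first kind *light* and the remaining ones *heavy*. An edge containing a minimizer of $f$ is then light.

Fix an integer $P\ge1000(1+\max A)$. Give weight $p=1$ to light edges and weight $p=P$ to heavy edges.

**Step 2: the locations.** Cut each edge $e$ into $N_e=n\mu(e)/p+O(1)$ pieces of equal mass. Take $N_e$ odd if exactly one endpoint of $e$ is a leaf, and even otherwise. The *sites* are the vertices other than leaves, together with every second cut point, so that each piece has exactly one site among its endpoints.

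The sites divide $X$ into *links*. An *inner* link has two pieces and joins two sites. A *terminal* link has one piece and joins a site to a leaf. A link inherits the type and the weight of its edge. Let $m_j\ge2$ be the total weight of the links at site $j$. We place $m_j$ firms at $j$, with the following adjustment.

- If some edge is light, change its $N_e$ by a bounded even number so that $\sum_jm_j\in\{n,n+1\}$. If the sum is $n+1$, place only one firm instead of two at a site $Z$. Choose $Z$ on a light edge, at least ten links from every vertex and a bounded number of links from a minimizer of $f$.
- If all edges are heavy, round so that $\sum_jm_j\le n$. Place the remaining firms at any site and give them no customers. We call them *idle*.

**Step 3: units.** Multiply masses by $n$ and lengths by $n/a$. A consumer now maximizes share minus distance, and the density is $A(v)$. Let $\varepsilon=1/n+\omega(1/n)$, where $\omega$ is the modulus of continuity of $f$ in the original metric.

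Over a bounded number of links, the density varies by a factor $1+O(\varepsilon)$. In a local computation we therefore write $A$ for its value at a point of the link under study. A piece has mass $p(1+O(\varepsilon))$ and length $(p/A)(1+O(\varepsilon))$. If the ends of an inner link have heights $h$ and $h'$, the consumers of that link who prefer the first end to the second have mass
$$p+\tfrac A2(h-h')+O(\varepsilon),\tag{1}$$
where the main term is truncated to $[0,2p]$.

The implied constants do not depend on $n$. We take $n$ large enough that every edge has many links and that $\varepsilon$ and $\varepsilon/A_*$ are sufficiently small. If $a\max f\le\frac25$, no vertex is added, all edges are light, and the constants do not depend on $a$ either. For Lipschitz $f$ we have $\varepsilon=O(1/n)$, so $n\ge C/a$ is then enough.

**Step 4: auxiliary markets.** We treat each site as one seller, both before and after the departure of a deviating firm. If the firm at $Z$ leaves, then $Z$ ceases to be a site. Its two links become one light link of weight $p=2$, called the *merged link*, whose ends now have $m_j=3$.

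Let $k_j$ be the number of non-idle firms present at site $j$. The site is *full* if $k_j=m_j$ and *short* otherwise. In all cases $k_j\ge m_j/2$. A site is *split* if its rule is $\min(S_j/k_j,4)$, and *united* if its rule is $S_j$.

An auxiliary equilibrium in which no truncation binds is a true market equilibrium. Indeed, divide the clientele of a split site equally among its $k_j$ firms, and give that of a united site to one firm. A firm left without customers at a site offers no more than the site does.

For $0<A\le0.402$, define
$$K_0=\frac2{2-A},\qquad K_1=\frac2{1-A},\qquad \Gamma_\nu=\frac A2\big(\nu K_1+(2-\nu)K_0\big),\qquad\varphi(A)=\frac{2-\Gamma_1}{2-A}.$$
Then
$$1-\varphi(A)=\frac{\kappa A}{2-A},\qquad\text{where }\kappa=\frac A{1-A}+\frac1{2-A}\in[0.5,\,1.3].\tag{2}$$
In particular, $\varphi$ is decreasing. We use four claims, proved in the appendix.

**Claim 1.** *In any auxiliary equilibrium whose sellers are the sites and possibly the deviator, a split site $j$ sells only on its own links, and $S_j/k_j<4$. If $j$ is an end of a light link, its height is at most $K_0+O(\varepsilon)$ when it is full, and at most $K_1+O(\varepsilon)$ when it is short.*

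Before any deviation, let all sites be split. Proposition 3.1 and Claim 1 give a market equilibrium with all shares below $4$. This is our candidate.

**Claim 2.** *Suppose that some edge is light. Up to $O(\varepsilon)$, the share of a firm in the candidate is at least:*

- *$2+A_*$ if it is at $Z$;*
- *$\varphi(A_*)$ if it is one or two links from $Z$;*
- *$1-0.07A_*$ otherwise.*

Now let firm $i$ move to a point $y$.

**Claim 3.** *Some market equilibrium gives firm $i$ no customers if $y$ is on a heavy link. The same is true if $|y-L|\le H$ for a site $L$, where:*

- *$H=1$ if $L$ is an end of a light link;*
- *$H=\frac32$ if $L$ is the site of a light terminal link;*
- *$H=\frac52$ if $L$ is an end of the merged link.*

**Claim 4.** *Suppose that Claim 3 does not apply, and let $A=A(y)$. Some market equilibrium gives firm $i$ at most:*

- *(a) $s=2+A/2$ if it comes from $Z$ and $y$ is on the merged link;*
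- *(b) $s=\varphi(A)-0.005A$ if it comes from a site one or two links from $Z$;*
- *(c) $s=1-0.08A$ otherwise.*

We have $A\ge A_*$, with $A=A_*+O(\varepsilon)$ in case (a). Since $\varphi$ is decreasing and $\varepsilon/A_*$ is small, Claim 2 shows that $s$ is below the candidate share of firm $i$ in each case. No deviation is profitable. ∎

### 3.3 Higher dimensions and the critical exponent

Say that the exponent $\gamma$ **restores existence in dimension $d$** if, for every convex body $X\subset\mathbb R^d$, every regular density and every $a>0$, an NE exists for all sufficiently large $n$.

**Theorem 3.3.** *The exponent $\gamma$ restores existence in dimension $1$ if and only if $\gamma\le1$. It restores existence in dimension $d\ge2$ if and only if $\gamma<1/d$.*

The threshold has a simple interpretation. A firm that serves a ball of radius $r$ offers a bonus of order $ar^{\gamma d}$, against a travel cost of order $r$. At small scales the bonus dominates if $\gamma d<1$ and is negligible if $\gamma d>1$. When $\gamma d=1$ the two are comparable, and the geometry decides.

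Theorem 3.3 follows from Theorem 3.2 and the next two propositions. The first shows that below the critical exponent every sufficiently dense profile is an equilibrium.

**Proposition 3.4.** *Suppose that $r>0$ satisfies $g\big(\mu(B(v,r))/4\big)>6r$ for all $v\in X$. If every ball $B(v,r)$ contains at least two firms, then $(x,s)$ is an NE for every market equilibrium $s$.*

*In particular, $\gamma$ restores existence in dimension $d$ whenever $\gamma<1/d$.*

*Proof.* Remove firm $i$ and take a maximizer of $\Phi$ for the other firms, with shares $s'_j$. Let $U(v)=\max_{j\ne i}\big(g(s'_j)-|v-x_j|\big)$. It suffices to show that $U\ge0$. In that case firm $i$ can be added anywhere, with no customers, without disturbing the market equilibrium.

Suppose that $U(v)<0$, and let $B=B(v,r)$. Then $U<r$ on $B$. Some firm $j\ne i$ lies in $B$, and it has $g(s'_j)<r$, hence $s'_j<\mu(B)/4$. Transfer to $j$ all consumers of $B$ who buy elsewhere. Their mass $m$ is at least $\mu(B)/2$.

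Since $g$ is increasing, removing these consumers from their firms lowers $\Phi$ by at most the integral of $U$ over them, which is at most $rm$. Their travel to $x_j$ costs at most $2rm$. The popularity term of $j$ in $\Phi$ rises by at least
$$\int_0^mg(t)\,dt\ge\tfrac m2\,g(\tfrac m2)>3rm.$$
So $\Phi$ increases, a contradiction.

For a regular density on a convex body, $\mu(B(v,r))\ge cr^d$ for all $v$ and all small $r$. If $\gamma d<1$, the hypothesis therefore holds for some $r$. Place two firms at each point of a finite $r$-net and the other firms anywhere. ∎

The second proposition collects the negative results. Its first two items show that, in Theorem 3.2, the order $1/a$ is optimal and the density cannot be allowed to vanish.

**Proposition 3.5.** *There is no NE in the following cases.*

- *(i) $X=[0,1]$, $\gamma=1$, $f(t)=\frac12+t$, and $n_0\le n\le c/a$, for suitable constants $n_0$ and $c>0$.*
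- *(ii) $X=[0,1]$, $\gamma=1$, $f(t)=2t$, $a$ is small enough and $n$ is large enough.*
- *(iii) $X=[0,1]$, $\gamma>1$, $f(t)$ is proportional to $1+t^\xi$ with $0<\xi<\min(1,\gamma-1)$, $a$ is small enough and $n$ is large enough.*
- *(iv) $d\ge2$, $\gamma\ge1/d$, consumers are uniform on a sufficiently narrow cone of height one, $a$ is small enough and $n$ is large enough.*

The proof is in the appendix. In each case, the two firms nearest the thin end of the market must almost coincide. Together they serve less than the sum of what they could obtain by moving away, one to each side, and popularity is too weak to make up the difference.

## 4 Welfare analysis

Let $X=[0,1]$, let $f$ be regular and let $g(s)=as$. The consumers' surplus is
$$W(x,\sigma)=\theta+a\sum_is_i^2-\sum_i\int|v-x_i|\,\sigma_i\,d\mu.$$
The price of anarchy $PoA_n$ is the supremum of $W$ over all locations and allocations, divided by its infimum over NE. The price of stability $PoS_n$ uses the supremum over NE instead. By Theorem 3.2, both are defined for large $n$.

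**Proposition 4.1.** *Let $\bar A=a\max f$.*

- *(i) If $\bar A<\frac27$, then all shares are $O(1/n)$ and $W=\theta+O(1/n)$, uniformly over all NE.*
- *(ii) $PoA_n\to1$ if and only if $\bar A\le\frac14$.*
- *(iii) If $\frac14<\bar A<\frac27$, then $\liminf PoS_n>1$.*

Fournier and Schröder (2024) found that a planner with two firms and uniform consumers switches to a single active firm at $a=\frac14$. The same number appears here as a local condition: a large firm is socially valuable as soon as $af$ exceeds $\frac14$ somewhere.

*Proof.* (i) Let $i$ be a firm with $s_i\le1/n$. Let $y$ be a point farthest from the other firms, at distance $\rho$ from the nearest one. Either $y\in\{0,1\}$ or there are firms at both $y-\rho$ and $y+\rho$.

Wherever $i$ is located, in any market equilibrium the customers of a firm $j$ lie within $\rho+h_j$ of it, where $h_j$ is its popularity bonus. Hence $h_j\le2\bar A(\rho+h_j)$, and so $h_j<\frac43\rho$.

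Place $i$ at $y$ and take any market equilibrium. Fix $\delta\in(0,1)$ such that
$$\frac{(3+\delta)\bar A}{2(1-2\bar A)}<1-\delta,$$
which is possible because $\bar A<\frac27$. Suppose that a rival $j$ has $h_j\ge|x_j-y|-\delta\rho$, say with $x_j<y$. On its left, its customers lie within $h_j+\rho$. On its right, they lie within $h_j+(1+\delta)\rho/2$. This is clear if $y=1$. Otherwise it follows by comparison with the firm at $y+\rho$, whose distance to $x_j$ exceeds $h_j$ and is at most $h_j+(1+\delta)\rho$.

Thus $h_j\le\bar A\big(2h_j+(3+\delta)\rho/2\big)$, which gives $h_j<(1-\delta)\rho$, a contradiction. Firm $i$ therefore attracts everyone within $\delta\rho/2$ of $y$. Since $s_i\le1/n$, we get $\rho=O(1/n)$, and (i) follows.

(ii) and (iii). Serving a mass $s$ from one point costs at least $s^2/(4\max f)$ in travel. If $\bar A\le\frac14$, it follows that $W\le\theta$ for every allocation, and (i) gives $PoA_n\to1$.

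If $\bar A>\frac14$, choose an interval of length $\ell$ on which $f_0\le f\le f_1$, with $af_0^2>f_1/4$. Assign it to one firm at its center, and spread the other firms evenly to serve the rest. This gives $W\ge\theta+(af_0^2-f_1/4)\ell^2-O(1/n)$. The NE of Theorem 3.2 has $W\le\theta+4a/n$, which completes (ii). Item (iii) follows from the same lower bound and (i). ∎

## 5 Appendix

### Proof of Claim 1

Every inner link is longer than $4$. A consumer outside the links of $j$ reaches $j$ through a neighboring site. She strictly prefers that site, since its height is nonnegative and $h_j\le4$.

Let $\alpha_j=A\deg(j)/m_j\le A$. We have $\alpha_j\le0.402$, because either $j$ has a light link or $\alpha_j=A/P$. By (1),
$$h_j\le\frac{S_j}{k_j}\le\frac{m_j}{k_j}\Big(1+\frac{\alpha_jh_j}2\Big)+O(\varepsilon).$$
The right side is at most $2+4\cdot0.402+O(\varepsilon)<4$. The same inequality gives $h_j\le1+Ah_j/2+O(\varepsilon)$ for a full site and $h_j\le2+Ah_j+O(\varepsilon)$ for a short one. These are the stated bounds. ∎

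### Proof of Claim 2

The share of each firm at $j$ is $h_j<4$, so no truncation occurs in (1). For $j\ne Z$,
$$m_jh_j=m_j+\frac A2\sum_{k\sim j}(h_j-h_k)+O(\varepsilon),$$
where $k$ runs over the neighboring sites. With $\delta_j=|h_j-1|$ and $\alpha_j\le0.402$, this gives
$$\delta_j\le0.26\max_{k\sim j}\delta_k+O(\varepsilon).\tag{3}$$
If there is no site $Z$, then $\max_j\delta_j=O(\varepsilon)$ and we are done.

Otherwise we may take $A=A_*$ near $Z$. By Claim 1, a neighbor $j$ of $Z$ satisfies $(2-A)h_j\ge2-\Gamma_1-O(\varepsilon)$. Thus $\varphi(A)\le h_j\le K_0$ up to $O(\varepsilon)$. By (2), $\delta_j\le\Delta+O(\varepsilon)$, where
$$\Delta=\max(\kappa,1)\frac A{2-A}\le\min\{A,\;2(1-\varphi(A))\}.$$
Taking the maximum of (3) over the sites at least two links from $Z$ gives $\delta_j\le0.26\Delta+O(\varepsilon)$ for these sites. A second application gives $\delta_j\le0.07\Delta+O(\varepsilon)$ for the sites at least three links from $Z$. This proves the last two bounds.

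Finally, $(1-A)h_Z\ge2-AK_0-O(\varepsilon)$. Hence $h_Z\ge2+AK_0-O(\varepsilon)\ge2+A-O(\varepsilon)$. ∎

### Proof of Claim 3

If $y$ is on a heavy link, it is within $H=P/A+1$ of a site $L$ of that link. So in every case we have a pair $(L,H)$ with $|y-L|\le H$.

Consider the auxiliary market without firm $i$, in which $L$ has the rule $\max(S_L,H)$ and all other sites are split. We show that $S_L\ge H$ at its equilibria. Then $h_L=S_L$, and we have a true market equilibrium in which $L$ is united. Firm $i$ can be added with no customers, because $-|v-y|\le H-|v-L|$ for every $v$.

*Heavy link.* The site $L$ has an inner heavy link, on which it serves at least $P+\frac A2(H-4)-O(\varepsilon)$. In another direction, the network extends for a length of at least $P/A-4$. The consumers on this stretch obtain more than $4$ from $L$, so they buy from $L$. Their mass is $P-4A+O(\varepsilon)$. Since $A\ge0.401$ and $P\ge1000(1+A)$,
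$$S_L\ge2.5P-5.5A-O(\varepsilon)>2.494P+1\ge H.$$

*Light link, $H=1$.* Each link at $L$ contributes at least $1+\frac A2(1-K_1)-O(\varepsilon)$. For a light inner link this follows from (1) and Claim 1. A terminal link contributes its whole mass, and a heavy inner link contributes at least $P-2A-O(\varepsilon)$. There are at least two links, so
$$S_L\ge2+A-AK_1-O(\varepsilon)\ge1.05-O(\varepsilon)>H.$$

*Light terminal link, $H=\frac32$.* Here $S_L\ge2+\frac A2(\frac32-K_1)-O(\varepsilon)\ge1.6-O(\varepsilon)>H$.

*Merged link, $H=\frac52$.* One neighbor of $L$ is short and the other is full, so $S_L\ge3+\frac52A-\Gamma_1-O(\varepsilon)$. This exceeds $H$ because $\Gamma_1=(1+\kappa)A\le2.3A$. ∎

### Proof of Claim 4

The point $y$ is on a light link, at distance greater than $s$ from each site of that link. Let these sites be united and all others split, and give firm $i$ the rule $\min(S,s)$, where $S$ is its clientele. Take an auxiliary equilibrium. If $S\le s$, it is the required market equilibrium.

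Suppose that $S>s$. Firm $i$ then has height $s$, so it sells only on its own link. We derive a contradiction.

**Inner link.** Identify the link with $[0,\ell]$, with ends $L=0$ and $R=\ell$, and put $T=h_L+h_R$. A customer $v$ of firm $i$ satisfies
$$\frac{y+h_L-s}2\le v\le\frac{\ell+y+s-h_R}2.$$
Therefore
$$s<S\le p+As-\tfrac A2T+O(\varepsilon).\tag{4}$$
In all three cases $p-(1-A)s<1$, so $AT/2\le1+O(\varepsilon)$.

Choose a second link at $L$ and a second link at $R$. Call such a link *bad* if it is light and either is terminal or leads to a short site. Put $K=K_1$ for a bad link and $K=K_0$ otherwise. We claim that the consumers of the chosen link at $L$ who do not buy from a split site have mass at least
$$1+\tfrac A2(h_L-K)-O(\varepsilon),\tag{5}$$
and likewise at $R$. The main term of (5) is at most $2+O(\varepsilon)$. So (5) follows from (1) and Claim 1 for a light inner link, and from the lower bound $P-2A-O(\varepsilon)$ for a heavy link.

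A light terminal link at $L$ contributes $1+O(\varepsilon)$, so in that case it suffices to prove $h_L\le K_1+O(\varepsilon/A)$. We are then in case (b) or (c), and $(1-A)(1-s)\le A/2$. For (b), this uses (2) and $(1-A)\kappa/(2-A)<0.49$. By (4), $T\le3+O(\varepsilon/A)<\ell$, so $L$ sells nothing beyond $R$. The chosen link at $R$ is a light inner link, and it gives $h_R\ge1-AK_1/2-O(\varepsilon)$. Hence
$$h_L\le2+\tfrac A2K_1+O(\varepsilon/A)\le K_1+O(\varepsilon/A),$$
because $K_1=2+AK_1$. This proves (5).

Let $\nu$ be the number of bad links among the two chosen ones. No split site sells on $[0,\ell]$, so
$$S+T\ge2p+2+\tfrac A2T-\Gamma_\nu-O(\varepsilon).$$
With (4), this gives $(1-A)T\ge p+2-As-\Gamma_\nu-O(\varepsilon)$. Substituting back into (4), we obtain
$$s\le E_{p,\nu}+O(\varepsilon),\qquad E_{p,\nu}=\frac{p(2-3A)-2A+A\Gamma_\nu}{Q},\tag{6}$$
where $Q=2-4A+A^2\in[\frac12,2]$. Note that $E_{p,\nu}$ increases with $\nu$.

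In case (a), $p=2$ and $\nu=0$. We have $E_{2,0}=(4-8A+A^2K_0)/Q\le2$.

In case (b), $p=1$. The only short sites are $Z$ and the site left by firm $i$. They are at most two links apart and at least eight links from every leaf, so $\nu\le1$. For $A\le0.402$,
$$\varphi(A)-E_{1,1}=\frac{A(2-6A+3A^2)}{(2-A)^2Q}\ge\frac{0.07A}8>0.008A.$$

In case (c), $p=1$ and $\nu\le2$. We have
$$1-E_{1,2}=\frac{A(1-2A-A^2)}{(1-A)Q}\ge\frac A{10}.$$
The last inequality is equivalent to $8-14A-15A^2+A^3\ge0$. This polynomial decreases on $[0,0.402]$ and is positive at $0.402$.

In every case $s\ge E_{p,\nu}+0.003A$. This contradicts (6), since $\varepsilon/A$ is small.

**Terminal link.** Let $L$ be its site and let $\delta=1-s$. We have $|y-L|>\frac32$, so $L$ serves an initial part of the link of length at least $(\frac12+\delta+h_L)/2$. Since $S>s$, this part has mass at most $\delta+O(\varepsilon)$. Hence
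$$\delta\ge\frac{A(\frac12+h_L)}{2-A}-O(\varepsilon).\tag{7}$$
In case (c), $\delta=0.08A$, which contradicts (7).

In case (b), the neighbor of $L$ is full. Adding the contributions of the two links at $L$ gives
$$h_L\ge\tfrac A2h_L+1+\tfrac A2(h_L-K_0)-O(\varepsilon).$$
No truncation occurs here, because $Ah_L/2\le\delta+O(\varepsilon)<1$. Thus $h_L\ge1-O(\varepsilon)$, and (7) gives $\delta\ge1.5A/(2-A)-O(\varepsilon)$. But (2) gives $\delta\le1.3A/(2-A)+0.005A$, a contradiction. ∎

### Proof of Proposition 3.5

In all four cases,
$$X=\{(t,z)\in[0,1]\times\mathbb R^{d-1}:|z|\le\tau t\},$$
with $\tau\le1$, and $\tau=0$ if $d=1$. Call $t$ the *abscissa*. Let $w$ be its density, which is increasing, and let $F$ be its distribution function. Below, $c$ and $C$ denote positive constants that do not depend on $a$, $n$ or $\tau$.

With $q=1,2,1,d$ in cases (i) to (iv) respectively,
$$w(t)\le Ct^{q-1},\qquad\mu(B(v,r))\ge cr^q\quad(r\le1).$$
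For the cone, the second bound holds because $B(v,r)$ contains the image of $X$ under the homothety of center $v$ and ratio $r/2$. Fix $\Lambda$, which may depend on $\tau$, such that $\mu(B(v,r))\le\Lambda r^d$ for all $v$ and $r$. We assume $\beta=a\Lambda^{1/d}\le\frac13$. In case (i) this follows from $n\le c/a$ when $c$ is small.

**Popularity is small.** The *radius* of a profile is $\max_v\min_j|v-x_j|$. If the radius is at most $r$, then in any market equilibrium the customers of $j$ lie within $r+g(s_j)$ of $x_j$. Hence $g(s_j)\le as_j^{1/d}\le\beta(r+g(s_j))$, and
$$g(s_j)\le\tfrac32\beta r\le\tfrac r2,\qquad s_j\le\Lambda(2r)^d.\tag{8}$$

Consider an NE of radius $\rho$, and let $\rho_i\ge\rho$ be the radius without firm $i$. Since $X$ is connected, each firm has another one within $2\rho$, so $\rho_i\le3\rho$. At a point farthest from the other firms, firm $i$ attracts everyone within $\rho_i/4$, by (8). Therefore
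$$s_i\ge c\rho^q\quad\text{for all }i.\tag{9}$$
In particular $\rho\le Cn^{-1/q}$, and we take $n$ so large that $\rho\le\frac1{10}$. Put
$$\eta=8\tau\rho+\min\big\{5\beta\rho,\;a(\Lambda(6\rho)^d)^\gamma\big\}.$$
By (8), the minimum bounds every popularity bonus, both in the NE and after any unilateral deviation. In all these market equilibria we thus have the following property, where $t_j$ is the abscissa of firm $j$.

> (P) If $t,t_j\le4\rho$ and $|t-t_k|>|t-t_j|+\eta$, then consumers of abscissa $t$ strictly prefer firm $j$ to firm $k$.

**The first group of firms.** Order the firms so that $t_1\le\dots\le t_n$. Then $t_1\le\rho$, $t_n\ge1-\rho$ and $t_{j+1}-t_j\le2\rho$. The firms with $t_j\le2\rho$ sell only at abscissas up to $4\rho$, a mass of at most $C\rho^q$. By (9), their number is at most a constant integer $M$.

Suppose for now that $\eta/\rho$ is below a sufficiently small constant, so that in particular $5M\eta\le\rho$. Let $m$ be the first index with $t_{m+1}-t_m>5\eta$. Such an index exists and $m\le M$, since otherwise more than $M$ firms would have abscissa at most $2\rho$. Thus $t_m\le t_1+5M\eta\le2\rho$ and $t_{m+1}\le4\rho$. With $b=(t_m+t_{m+1})/2$, property (P) gives
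$$s_1+\dots+s_m\le F(b+\eta/2).$$

Consider a move to the point of the axis with abscissa $t_{m+1}-2\eta$. If $m=1$, it gives firm 1 at least $F(t_{m+1}-2\eta)>F(b+\eta/2)$, which is impossible. So $m\ge2$. The same move gives firm 2 at least $F(t_{m+1}-2\eta)-F(b)$. Also $s_1\ge F(t_1-2\eta)$, by a move to abscissa $t_1-2\eta$ if this number is positive, and trivially otherwise.

Since $w\le C\rho^{q-1}$ on $[0,4\rho]$, the following hold up to errors of at most $C\eta\rho^{q-1}$:
$$s_1\ge F(t_m),\qquad s_2\ge F(t_{m+1})-F(b),\qquad s_1+s_2\le F(b).$$
The first and third inequalities, with (9), give $c\rho^q\le C\rho^{q-1}(u+\eta)$, where $u=b-t_m$. Hence $u\ge c\rho$. All three together give
$$\int_{t_m}^b\big(w(t+u)-w(t)\big)\,dt=F(t_{m+1})-2F(b)+F(t_m)\le C\eta\rho^{q-1}.$$
We have shown that every NE satisfies
$$\eta\ge c\rho\qquad\text{or}\qquad\eta\ge c\rho^{2-q}\min_{0\le t\le3\rho}\big(w(t+c\rho)-w(t)\big).\tag{10}$$

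**The four cases.** In case (i), (10) gives $\eta\ge c\rho^2$. We also have $\eta\le Ca\rho$ and $\rho\ge1/(2n)$. So $an$ is bounded below by a positive constant, as claimed.

In cases (ii) and (iv), $w(t)=qt^{q-1}$ is convex, and (10) gives $\eta\ge c\rho$. This contradicts $\eta\le(8\tau+5\beta)\rho$ if we choose first $\tau$ and then $a$ small enough.

In case (iii), (10) gives $\eta\ge c\rho^{1+\xi}$, while $\eta\le C\rho^\gamma$. Since $\gamma>1+\xi$ and $\rho\le C/n$, this is impossible for large $n$. ∎

## References

Anshelevich, E., J. Lin and N. Prisament (2026). Hotelling-Downs with facility synergy: the mall effect. arXiv:2606.26055.

Beckmann, M., C. B. McGuire and C. B. Winsten (1956). *Studies in the Economics of Transportation*. Yale University Press.

de Palma, A., V. Ginsburgh, Y. Y. Papageorgiou and J.-F. Thisse (1985). The principle of minimum differentiation holds under sufficient heterogeneity. *Econometrica* 53.

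Eaton, B. C. and R. G. Lipsey (1975). The principle of minimum differentiation reconsidered. *Review of Economic Studies* 42.

Feddersen, T., I. Sened and S. Wright (1990). Rational voting and candidate entry under plurality rule. *American Journal of Political Science* 34.

Feldotto, M., P. Lenzner, L. Molitor and A. Skopalik (2019). From Hotelling to load balancing: approximation and the principle of minimum differentiation. arXiv:1903.04265.

Fournier, G. (2019). General distribution of consumers in pure Hotelling games. *International Journal of Game Theory* 48. arXiv:1602.04851.

Fournier, G. and M. Scarsini (2019). Location games on networks: existence and efficiency of equilibria. *Mathematics of Operations Research* 44. arXiv:1601.07414.

Fournier, G. and M. Schröder (2024). Popularity in location games. arXiv:2401.07732.

Frongillo, R., M. Hsu, M. Monroe and A. Thilagar (2026). Equilibria in large position-optimization games. arXiv:2602.15225.

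Grilo, I., O. Shy and J.-F. Thisse (2001). Price competition when consumer behavior is characterized by conformity or vanity. *Journal of Public Economics* 80.

Kohlberg, E. (1983). Equilibrium store locations when consumers minimize travel time plus waiting time. *Economics Letters* 11.

Núñez, M. and M. Scarsini (2016). Competing over a finite number of locations. *Economic Theory Bulletin* 4.

Osborne, M. J. (1993). Candidate positioning and entry in a political competition. *Games and Economic Behavior* 5.

Pálvölgyi, D. (2011). Hotelling on graphs. Mimeo.

Peters, H., M. Schröder and D. Vermeulen (2018). Hotelling's location model with negative network externalities. *International Journal of Game Theory* 47.

Shaked, A. (1975). Non-existence of equilibrium for the two-dimensional three-firms location problem. *Review of Economic Studies* 42.
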